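# Entropy and regret bound the cost of privacy in every convex geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample complexity of differentially private stochastic convex optimization depends on the domain and on the norm in which the losses are Lipschitz. We give a bound that holds for every convex domain and every norm. Up to logarithmic factors in the accuracy and the sample size, $m+\sqrt{mH/\rho}$ samples suffice under $\rho$-concentrated differential privacy, where $H$ is the metric entropy of the domain and $m$ is the number of rounds that online linear optimization needs on it. We then show that a multiscale form of this bound is optimal for *every* convex domain when the norm is $\ell_p$ or Schatten-$p$ with $1\le p\le2$, and more generally when its dual has martingale type 2. For these norms, covering numbers alone determine the private sample complexity.

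## 1 Introduction

Learning from sensitive data requires more samples than learning from public data. In stochastic convex optimization, we are given a compact convex set $K\subset\mathbb R^d$, a norm $\|\cdot\|$, and a loss $f(x,z)$ that is convex and 1-Lipschitz in $x\in K$. From $n$ independent samples of an unknown distribution $P$, we must find a point whose risk $F(x)=\mathbb E_{z\sim P}f(x,z)$ is within $\alpha$ of $\min_KF$. We call the pair $(K,\|\cdot\|)$ a *geometry*, and ask how it controls the number of samples that a differentially private algorithm needs.

For the Euclidean ball, privacy costs about $\sqrt d/(\varepsilon\alpha)$ additional samples [2, 4]. The same holds, up to logarithms, for $\ell_p$ balls with $1\le p\le 2$ [1, 3, 11]. Each of the known general bounds uses only part of the geometry. The Gaussian width bound of Talwar et al. [22] adapts to the domain, but pays for the Euclidean Lipschitz constant. The bound of Gopi et al. [11] adapts to the norm, but it needs a strongly convex regularizer and pays $\sqrt d$ however small the domain is.

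In this work, we treat all geometries at once. Firstly, we show that the cost of privacy is at most the geometric mean of two non-private quantities: the metric entropy of the domain and the complexity of online linear optimization on it. Secondly, we prove a matching lower bound for every convex domain under a class of norms that includes the Euclidean, $\ell_1$ and nuclear norms. For these norms, and under concentrated privacy, this determines up to logarithms the effect of the constraint set, whose study was begun in [22]. Neither result assumes any symmetry of the domain or smoothness of the loss.

## 2 Private convex optimization

In this section, we review earlier bounds, define the quantities that enter ours, and state the results. All proofs are in the appendices.

### 2.1 Background on private convex optimization

An algorithm $A$ satisfies $\rho$-zero-concentrated differential privacy ($\rho$-zCDP) if the Rényi divergence of each order $\gamma>1$ between $A(S)$ and $A(S')$ is at most $\rho\gamma$ whenever $S$ and $S'$ differ in one sample. We use the following facts from Bun and Steinke [8].

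- Adding $\mathcal N(0,\sigma^2I)$ noise to a statistic of Euclidean sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP, and post-processing preserves this.
- If $S$ and $S'$ differ in $k$ samples, then $\mathrm{KL}(A(S)\|A(S'))\le\rho k^2$.
- For $\varepsilon\le1$ and $\delta\le1/2$, taking $\rho=\varepsilon^2/(16\log(1/\delta))$ gives $(\varepsilon,\delta)$-differential privacy.

Three general upper bounds on the privacy term of the sample complexity are relevant here. We state them without logarithmic factors.

1. The exponential mechanism [14] on an $\alpha$-net of size $e^H$ needs $DH/(\varepsilon\alpha)$ samples, where $D$ is the diameter of $K$.
2. For the Euclidean norm, noisy mirror descent minimizes the empirical risk with $w(K)/(\varepsilon\alpha)$ samples, where $w(K)$ is the Gaussian width [22].
3. If $K$ carries a 1-strongly convex function of range $\Theta$, a regularized exponential mechanism needs $\sqrt{\Theta d}/(\varepsilon\alpha)$ samples [11].

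For $\ell_p$ balls with $p>2$, the lower bound of Voitovych et al. [23] is polynomially smaller than these upper bounds in high dimension. The optimal rate in that case is raised as an open question in [11, 23]; see also [16].

### 2.2 The complexity of a geometry

**Problem statement.** Let $n_\rho(\alpha)$ be the least $n$ such that, for every convex 1-Lipschitz loss, some $\rho$-zCDP algorithm using $n$ samples returns $\hat x\in K$ with
$$\mathbb E F(\hat x)-\min_KF\le\alpha\qquad\text{for every }P.$$
We want to estimate $n_\rho(\alpha)$ from the geometry.

Diameters and balls $B(x,\beta)$ always refer to $\|\cdot\|$, the dual norm is $\|\cdot\|_*$, and $D>0$ is the diameter of $K$. The *entropy* $H(\beta)$ is the logarithm of the least number of sets of diameter at most $\beta$ that cover $K$. Since $K$ contains a segment of length $D$, and by the usual volume argument,
$$\log(D/\beta)\le H(\beta)\le d\log(1+4D/\beta).\tag{1}$$

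Let $r_1,r_2,\dots$ be independent uniform signs. A sequence $g_1,g_2,\dots$ is *predictable* if $g_i$ is a function of $r_1,\dots,r_{i-1}$. For a compact convex set $W$, define
$$R^{\rm on}_W(m)=\frac1m\sup_{g}\ \mathbb E\max_{y\in W}\Big\langle\sum_{i=1}^mr_ig_i,\ y\Big\rangle,$$
where the supremum is over predictable sequences with $\|g_i\|_*\le1$. This is the sequential Rademacher complexity. It is within a factor 2 of the minimax average regret of online linear optimization on $W$ [20]. Restricting the supremum to deterministic sequences gives the ordinary Rademacher complexity $R^{\rm stat}_W(m)\le R^{\rm on}_W(m)$. We set
$$m_{\rm on}(\alpha,\beta)=\min\Big\{m\ge1:\ \sup_{x\in K}R^{\rm on}_{K\cap B(x,\beta)}(m)\le\alpha\Big\},$$
$$m_{\rm stat}(\alpha)=\min\{m\ge1:\ R^{\rm stat}_K(m)\le\alpha\}.$$

Finally, for $0<\alpha\le D$, let $L$ be the least integer such that
$$L\ge1200\qquad\text{and}\qquad 2^L\ge d\,L^8(D/\alpha)^2.\tag{2}$$
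Thus $L=O(\log(2dD/\alpha))$. We have not optimized the constants or the powers of $L$.

### 2.3 Guarantees for arbitrary domains and norms

**Theorem 1.** *For every geometry, every $\rho>0$ and every $0<\alpha\le D$,*
$$n_\rho(\alpha)\le2L^2\sup_{\alpha/4\le\beta\le D}\left(m_\beta+\sqrt{\frac{m_\beta\,H(\beta/L^3)}{\rho}}\right),\qquad m_\beta=m_{\rm on}(\alpha/L^4,\beta).$$

*Proof.* See Appendix D. ∎

Write $m=m_{\rm on}(\alpha/L^4,D)$ for the online complexity of the whole domain. By monotonicity, (1) and (2),
$$n_\rho(\alpha)\le2L^2\Big(m+\sqrt{mH(\alpha/L^4)/\rho}\Big)\le2L^2\Big(m+\sqrt{mdL/\rho}\Big).\tag{3}$$
So, up to logarithms, $n$ private samples are worth at least $\min\{n,\rho n^2/H\}$ rounds of online learning, and in particular at least $\min\{n,\rho n^2/d\}$ rounds. Table 1 gives examples.

| Domain | Norm | $H(\beta)$ | $m_{\rm on}(\alpha,\beta)$ | $\sqrt\rho\ \times$ privacy term |
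|---|---|---|---|---|
| Convex hull of $N\ge2$ points of $[-1,1]^d$ | $\ell_\infty$ | $\beta^{-2}\log N$ | $\alpha^{-2}\log N$ | $\alpha^{-2}\log N$ |
| Non-increasing probability vectors | $\ell_1$ | $1/\beta$ | $(\beta/\alpha)^2$ | $1/\alpha$ |
| Unit ball | any $p$-uniformly convex norm | $d$ | $(\beta/\alpha)^p$ | $\sqrt d\,\alpha^{-p/2}$ |

*Table 1: Upper bounds from Theorem 1, omitting powers of $\log(2d/\alpha)$. In the last row, $p$ and the convexity constant are fixed. The first two entropy bounds follow from Maurey's sampling argument and from Birgé's histograms [5].*

The online complexity can be replaced by the statistical one, at the price of a factor that depends on the relative accuracy.

**Theorem 2.** *For every geometry, every $\rho>0$ and every $0<\alpha\le D$, with $a=\alpha/L^2$,*
$$n_\rho(\alpha)\le2L\left(m_{\rm stat}(a)+\sqrt{\frac Da\cdot\frac{m_{\rm stat}(a)\,H(a)}{\rho}}\right).$$

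*Proof.* See Appendix D. ∎

### 2.4 Matching guarantees for every convex domain

We say that the norm has *martingale constant* $\kappa$ if
$$\mathbb E\Big\|\sum_{i=1}^mr_ig_i\Big\|_*\le\sqrt{\kappa m}$$
for all $m$ and all predictable sequences with $\|g_i\|_*\le1$. Necessarily $\kappa\ge1$. The Euclidean norm has $\kappa=1$. For $1\le p\le2$, the $\ell_p$ and Schatten-$p$ norms have $\kappa=O(\min\{1/(p-1),\log 2d\})$ [13]. Define
$$Q_\rho(\alpha)=\frac{D^2}{\alpha^2}+\frac1{\alpha\sqrt\rho}\ \sup_{\beta\ge\alpha}\ \beta\sqrt{H(\beta)}.$$

**Theorem 3.** *Suppose that the norm has martingale constant $\kappa$. For every compact convex $K$, every $\rho>0$ and every $0<\alpha\le D/16$,*
$$\tfrac17\,Q_\rho(16\alpha)\ \le\ n_\rho(\alpha)\ \le\ 4\kappa L^5\,Q_\rho(\alpha/L^4).$$
*The lower bound holds for every norm.*

*Proof.* See Appendix E. ∎

### 2.5 Optimization via private proximal steps

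By John's theorem, we may choose coordinates in which the Euclidean norm $|\cdot|$ satisfies
$$\|x\|\le|x|\le\sqrt d\,\|x\|.\tag{4}$$
We use these coordinates throughout the proofs.

The algorithm repeatedly estimates a Euclidean proximal point, that is, the minimizer of a regularized risk plus $\lambda|x-c|^2$. It then moves the center $c$ to the estimate and doubles $\lambda$. Let $a$ be the error allowed in one step, and let $m$ be the online complexity at accuracy $a$. Measured in units of $\sqrt{a/\lambda}$, three things hold for every value of $\lambda$.

1. The proximal point of a block of $m$ samples is within $O(1)$ of the true one, in mean square.
2. With a suitable convex regularizer, it moves by $O(1/\sqrt m)$ when one sample changes.
3. The true proximal point is within $O(1)$ of a public set of $e^H$ points. Here $H$ is the entropy in $\|\cdot\|$, although the Euclidean entropy of $K$ at this scale may be far larger.

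The average over $k$ blocks therefore has sensitivity $O(1/(k\sqrt m))$. We add Gaussian noise and round to the public set. This succeeds once $\rho mk^2\gtrsim H$, which takes $km\approx m+\sqrt{mH/\rho}$ samples. The factor $\sqrt d$ in (4) affects only the number of doublings. An outer loop, which halves the radius of the domain in $\|\cdot\|$, gives the multiscale bound.

## 3 Discussion

### 3.1 Comparison to related work

Up to logarithmic factors in the accuracy and the sample size, Theorem 1 recovers the three privacy terms of Section 2.1.

- A maximal inequality over a net gives $m_{\rm on}(\alpha,D)=O(D^2H(\alpha/2)/\alpha^2)$, so (3) recovers the exponential mechanism.
- In the Euclidean norm, Sudakov's inequality gives $\beta\sqrt{H(\beta)}=O(w(K))$, so Theorem 3 recovers the width bound. It also shows that scales well below $\alpha$, which can dominate the width, do not matter.
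- Mirror descent gives $m_{\rm on}(\alpha,D)=O(\Theta/\alpha^2)$, so (3) recovers the bound of [11].

It can also improve on all three at once. In the first two rows of Table 1, the exponential mechanism pays an extra factor $1/\alpha$, and the other two bounds can be polynomial in $d$.

Several ingredients of the proof are known. Averaging over blocks is the subsample-and-aggregate method of Nissim et al. [18]. Repeated output perturbation with growing regularization is the localization method of Feldman et al. [10] and Asi et al. [1]. Denoising a Gaussian mechanism by projection is due to Nikolov et al. [17], and Błasiok et al. [6] combined it with covers for query release under concentrated privacy. Stability through regularization goes back to Bousquet and Elisseeff [7], and the construction of a regularizer from a martingale inequality follows Pisier [19] and Srebro et al. [21]. Carmon et al. [9] linearize convex losses to analyze empirical minimizers, as we do in Lemma B.2. The idea that passing from an arbitrary norm to a Euclidean one can cost only logarithmic factors in $d$ appears in Naor's average John theorem [15]. Our lower bound is a standard packing argument [8, 12]. What is new is the private proximal step, whose cost depends neither on $\lambda$ nor on the relation between the two norms.

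### 3.2 Guarantees for $\ell_p$ balls with $p>2$

Let $q=p/(p-1)$. The inequality $|u+v|^q+|u-v|^q\le2|u|^q+2|v|^q$ gives $\mathbb E\|\sum_{i\le m}r_ig_i\|_q^q\le m$. Comparison with $\ell_2$ gives $\mathbb E\|\sum_{i\le m}r_ig_i\|_q\le d^{1/2-1/p}\sqrt m$. Hence every convex subset of the $\ell_p$ ball has
$$R^{\rm on}(m)\le\min\{m^{-1/p},\ d^{1/2-1/p}m^{-1/2}\}.$$
By (3), the excess risk under $(\varepsilon,\delta)$-privacy is then at most
$$\min\Big\{\frac1{n^{1/p}},\frac{d^{1/2-1/p}}{\sqrt n}\Big\}+\min\Big\{\Big(\frac d{\varepsilon^2n^2}\Big)^{1/p},\frac{d^{1-1/p}}{\varepsilon n},1\Big\},$$
up to logarithmic factors. The first term is the non-private minimax rate. Voitovych et al. [23] prove that a universal constant times the second term is a lower bound for some $\ell_p$ problem, when $\varepsilon\le1$ and $\delta\le c/n$ for a universal $c>0$. So this special case of (3) matches their bound.

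### 3.3 Can the bound be improved?

Section 3.2 shows that the geometric mean in (3) is attained, up to logarithms, for each growth rate $m=\alpha^{-p}$ in high dimension, even under approximate privacy. Theorem 3 shows that the multiscale bound is attained on each individual domain when $\kappa$ is polylogarithmic.

We do not claim optimality for each individual geometry when $\kappa$ is large, since the entropy and the online complexity may then come from different parts of $K$. The lower bound of Theorem 3 is for concentrated privacy only. We do not know whether the factor $D/a$ in Theorem 2 is necessary. Finally, the algorithm searches over a cover and uses an implicitly defined regularizer, so we make no claim about running time.

## 4 Conclusion

In every convex geometry, and up to logarithms, privacy costs at most the geometric mean of the metric entropy and the online complexity. When the dual norm has martingale type 2, this bound meets the packing lower bound on every convex domain, and so determines the sample complexity under concentrated privacy.

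## Appendix A. A regularizer from the online complexity

**Lemma A.1.** *Let $W$ be compact and convex, let $a>0$, and suppose that $R^{\rm on}_W(m)\le a$. There is a convex lower semicontinuous function $\Psi:W\to[0,a]$ such that, for all $y,y'\in W$,*
$$\Psi(y)+\Psi(y')-2\Psi\Big(\frac{y+y'}2\Big)\ge\frac{\|y-y'\|-2a}m.$$

*Proof.* Let $\varphi(\theta)=\max_{y\in W}\langle\theta,y\rangle$, and define
$$\Phi(\theta)=\sup\ \mathbb E\Big[\varphi\Big(\theta+\sum_{i=1}^{\nu}r_ig_i\Big)-a\nu\Big].$$
The supremum is over bounded stopping times $\nu\ge0$ of the sign sequence and predictable sequences with $\|g_i\|_*\le1$. Taking $\nu=0$ gives $\Phi\ge\varphi$.

For an upper bound, cut the sum into consecutive segments of length $m$. Segment $l=0,1,\dots$ is nonempty exactly when $\nu>lm$, an event determined by the earlier signs. The vectors $g_i\mathbf 1\{i\le\nu\}$ are predictable. So, given the earlier signs, the expectation of $\varphi$ at the sum of a nonempty segment is at most $ma$. There are $\lceil\nu/m\rceil\le\nu/m+1$ nonempty segments, and $\varphi$ is subadditive. Therefore
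$$\varphi\le\Phi\le\varphi+ma.\tag{5}$$

Now fix $g$ with $\|g\|_*\le1$. Taking $g_1=g$, and continuing with any strategies for $\theta+g$ and $\theta-g$, shows that
$$\Phi(\theta+g)+\Phi(\theta-g)\le2\Phi(\theta)+2a.\tag{6}$$

Let $\psi(y)=\sup_\theta\{\langle\theta,y\rangle-\Phi(\theta)\}$. This function is convex and lower semicontinuous, and (5) gives $-ma\le\psi\le0$ on $W$. Test $\psi(y)$ at $\theta+g$ and $\psi(y')$ at $\theta-g$. By (6),
$$\psi(y)+\psi(y')\ge2\Big(\Big\langle\theta,\frac{y+y'}2\Big\rangle-\Phi(\theta)\Big)+\langle g,y-y'\rangle-2a.$$
Take the supremum over $\theta$ and $g$, and set $\Psi=a+\psi/m$. ∎

## Appendix B. One private proximal step

Throughout Appendices B and C, we fix a nonempty compact convex $W\subseteq K$, an integer $m\ge1$, and numbers $a,b>0$, $h\ge0$ and $\tau\in(0,1]$. We assume the following.

- **(H1)** $R^{\rm stat}_W(m)\le a$.
- **(H2)** $\Psi:W\to[0,a]$ is convex and lower semicontinuous, and $\Psi(y)+\Psi(y')-2\Psi(\frac{y+y'}2)\ge(\|y-y'\|-b)/m$ on $W$.
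- **(H3)** $W$ is a union of at most $e^h$ nonempty compact sets, called cells, each of diameter at most $a/\tau$.

For $x\in W$, define
$$U(x)=\min_{y\in W}\ \{F(y)+\Psi(y)+\tau\|x-y\|\}.$$
This function is convex and $\tau$-Lipschitz, and $\min_WU\le\min_WF+a$.

Fix $c\in W$ and $\lambda>0$. Let $x^*$ minimize $U(x)+\lambda|x-c|^2$ over $W$, and let $M$ be the minimum value. By strong convexity,
$$U(x)+\lambda|x-c|^2\ge M+\lambda|x-x^*|^2\qquad\text{for all }x\in W.\tag{7}$$

For a block $Z=(z_1,\dots,z_m)$, let $F_Z=\frac1m\sum_if(\cdot,z_i)$. Let $(x_Z,y_Z)$ be the minimizer over $W\times W$, of least Euclidean norm, of the convex function
$$G_Z(x,y)=F_Z(y)+\Psi(y)+\tau\|x-y\|+\lambda|x-c|^2.$$
Write $G$ for the same function with $F$ in place of $F_Z$. Then $\min G=M$.

**Lemma B.1.** *If $Z$ and $Z'$ differ in one sample, then $\lambda|x_Z-x_{Z'}|^2\le2b/m$.*

*Proof.* Let $w=(x,y)$ and $w'=(x',y')$ be the two minimizers, and let $\bar w$ be their midpoint. Since $G_Z(w)\le G_Z(\bar w)$, convexity and (H2) give
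$$G_Z(w')-G_Z(w)\ge G_Z(w)+G_Z(w')-2G_Z(\bar w)\ge\frac{\|y-y'\|-b}m+\frac\lambda2|x-x'|^2.$$
The same lower bound holds for $G_{Z'}(w)-G_{Z'}(w')$. The two differences add up to
$$(F_Z-F_{Z'})(y')-(F_Z-F_{Z'})(y)\le\frac2m\|y-y'\|.$$
The terms in $\|y-y'\|$ cancel, and the claim follows. ∎

**Lemma B.2.** *If $Z\sim P^m$, then $\lambda\,\mathbb E|x_Z-x^*|^2\le2a$.*

*Proof.* Let $u=\mathbb Ex_Z$ and $v=\mathbb Ey_Z$. Each loss extends to a convex 1-Lipschitz function on $\mathbb R^d$, so it has a subgradient $g(z)$ at $v$ with $\|g(z)\|_*\le1$. Put $\bar g=\frac1m\sum_ig(z_i)$. Since $v$ is deterministic,
$$\mathbb EF_Z(y_Z)\ge F(v)+\mathbb E\langle\bar g,y_Z-v\rangle=F(v)-\mathbb E\langle\mathbb E\bar g-\bar g,\ y_Z\rangle.$$
By symmetrization and (H1), the last expectation is at most
$$\mathbb E\max_{y\in W}\langle\mathbb E\bar g-\bar g,y\rangle\le2R^{\rm stat}_W(m)\le2a.$$
Apply Jensen's inequality to $\Psi(y_Z)+\tau\|x_Z-y_Z\|$, and use $\mathbb E|x_Z-c|^2=|u-c|^2+\mathbb E|x_Z-u|^2$. This gives
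$$\mathbb E\min G_Z\ge G(u,v)+\lambda\,\mathbb E|x_Z-u|^2-2a.$$
The left side is at most $\min G=M$. By (7), $G(u,v)\ge M+\lambda|u-x^*|^2$. Hence
$$\lambda\,\mathbb E|x_Z-x^*|^2=\lambda|u-x^*|^2+\lambda\,\mathbb E|x_Z-u|^2\le2a.\qquad∎$$

From each cell, choose a point closest to $c$ in the Euclidean norm, and let $V$ be the set of chosen points. It has at most $e^h$ elements and does not depend on $P$ or on the samples of this step.

**Lemma B.3.** *Some $v_0\in V$ satisfies $\lambda|v_0-x^*|^2\le a$.*

*Proof.* Let $v_0$ be the point chosen from a cell containing $x^*$. Then $|v_0-c|\le|x^*-c|$. Also $U(v_0)\le U(x^*)+a$, by (H3) and the Lipschitz property of $U$. Apply (7) with $x=v_0$. ∎

**The step.** Set
$$k=\left\lceil\sqrt{\frac{b(h+1)}{a\rho m}}\ \right\rceil,\qquad\sigma^2=\frac b{\lambda\rho mk^2}.$$
Take $k$ disjoint blocks $Z_1,\dots,Z_k$ of $m$ samples each, and let $\bar x=\frac1k\sum_ix_{Z_i}$. Draw $\xi\sim\mathcal N(0,I)$. Output a point $c^+\in V$ that is closest to $\bar x+\sigma\xi$ in the Euclidean norm.

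**Proposition B.4.** *The step is $\rho$-zCDP, and $\lambda\,\mathbb E|c^+-x^*|^2\le75a$. If $b=2a$, then for every $\ell\ge1$ we have $\lambda|c^+-x^*|^2\le147a\ell$ with probability at least $1-2e^{-\ell}$.*

*Proof.* By Lemma B.1, the squared sensitivity of $\bar x$ is at most $2b/(\lambda mk^2)=2\rho\sigma^2$. Rounding to $V$ is post-processing, so the step is $\rho$-zCDP.

Let $v_0$ be as in Lemma B.3. Let $Y$ be the maximum of $0$ and the standard Gaussian variables $\langle\xi,v-v_0\rangle/|v-v_0|$, for $v\in V\setminus\{v_0\}$. A union bound gives $\Pr(Y^2>2h+2t)\le e^{-t}$ for all $t\ge0$. Since $\lambda\sigma^2\le a/(h+1)$, for $\ell\ge1$ we obtain
$$\lambda\sigma^2\,\mathbb EY^2\le2a,\qquad\Pr(\lambda\sigma^2Y^2>2a\ell)\le e^{-\ell}.\tag{8}$$

The point $c^+$ is at least as close to $\bar x+\sigma\xi$ as $v_0$ is. Expanding the squares gives
$$|c^+-v_0|^2\le2\langle\bar x+\sigma\xi-v_0,\ c^+-v_0\rangle,$$
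and so $|c^+-v_0|\le2|\bar x-v_0|+2\sigma Y$. By the triangle inequality,
$$|c^+-x^*|\le2|\bar x-x^*|+3|v_0-x^*|+2\sigma Y.$$
Squaring and using Lemma B.3, we find
$$\lambda|c^+-x^*|^2\le12\lambda|\bar x-x^*|^2+27a+12\lambda\sigma^2Y^2.\tag{9}$$
Lemma B.2 and convexity give $\lambda\,\mathbb E|\bar x-x^*|^2\le2a$. With (8), the expectation of the right side of (9) is at most $75a$.

Now let $b=2a$, and put $X=\sqrt\lambda\,|\bar x-x^*|$. This is a function of $km$ independent samples, and $\mathbb EX\le\sqrt{2a}$. By Lemma B.1, one sample changes $X$ by at most $2\sqrt{a/m}/k$. The squares of these bounds sum to $4a/k\le4a$. McDiarmid's inequality gives $X\le\sqrt{2a}+\sqrt{2a\ell}$, and hence $X^2\le8a\ell$, with probability at least $1-e^{-\ell}$. Together with (8) and (9), this gives the bound $(96+27+24)a\ell=147a\ell$. ∎

## Appendix C. Iterating the step

**Proposition C.1.** *Assume (H1)–(H3), and let $J\ge1$ be an integer with $2^J\ge dD^2/a^2$. There is a $\rho$-zCDP algorithm that uses at most*
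$$J\left(m+\sqrt{\frac{b\,m\,(h+1)}{a\rho}}\right)$$
*samples and returns $\hat x\in W$ such that*
$$\mathcal E:=\min_{y\in W}\{F(y)+\tau\|\hat x-y\|\}-\min_WF$$
*satisfies $\mathbb E\,\mathcal E\le153Ja$. If $b=2a$, then for every $\ell\ge1$ we have $\mathcal E\le300J\ell a$ with probability at least $1-2Je^{-\ell}$.*

*Proof.* Choose any $c_0\in W$, and let $\lambda_j=2^ja/(dD^2)$. For $j=0,\dots,J-1$, run the step on fresh samples with center $c_j$ and parameter $\lambda_j$, and call its output $c_{j+1}$. Return $\hat x=c_J$. The number of samples is $Jkm$, which is at most the stated bound.

A given sample enters only one step. The outputs before that step do not depend on it, that step is $\rho$-zCDP for every value of the earlier outputs, and the later steps are post-processing. So the algorithm is $\rho$-zCDP.

Let $M_j$ be the minimum of $U(x)+\lambda_j|x-c_j|^2$ over $W$, and let $x_j^*$ be the minimizer. By (4), the Euclidean diameter of $W$ is at most $\sqrt d\,D$, so
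$$M_0\le\min_WU+a\le\min_WF+2a.$$
Testing the next objective at $x_j^*$ gives
$$M_{j+1}\le U(x_j^*)+2\lambda_j|x_j^*-c_{j+1}|^2\le M_j+2\lambda_j|x_j^*-c_{j+1}|^2.$$
Finally, $\tau\le1$, $\|\cdot\|\le|\cdot|$ and $\lambda_J\ge1/a$, so
$$U(c_J)\le U(x_J^*)+|x_J^*-c_J|\le M_J+\frac1{4\lambda_J}\le M_J+a.$$
Since $\Psi\ge0$, these inequalities imply
$$\mathcal E\le U(c_J)-\min_WF\le3a+2\sum_{j=0}^{J-1}\lambda_j|x_j^*-c_{j+1}|^2.$$
Apply Proposition B.4 to each term, conditionally on the earlier steps. The first claim follows by summing expectations, and the second by a union bound. ∎

## Appendix D. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Set
$$a=\alpha/L^4,\qquad\eta=300L^2a,\qquad\beta_i=2^{-i}D.$$
Let $I$ be the first index with $\beta_I\le\alpha/4$. By (2), $I\le L$ and $2^L\ge dD^2/a^2$.

We construct points $x_0,\dots,x_I\in K$, and write $W_i=K\cap B(x_i,\beta_i)$. The point $x_0$ is arbitrary, so $W_0=K$. For $i<I$, we obtain $x_{i+1}$ by running the algorithm of Proposition C.1 on fresh samples, with
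$$W=W_i,\quad m=m_{\beta_i},\quad b=2a,\quad\tau=2\eta/\beta_i,\quad h=H(\beta_i/L^3),\quad J=L.$$
The output is $x_I$.

We first check the hypotheses. Since $\beta_i>\alpha/4$, we have $\tau\le2400/L^2\le1$. By the definition of $m_{\beta_i}$, we have $R^{\rm on}_{W_i}(m)\le a$. This gives (H1), and Lemma A.1 gives (H2). Finally,
$$a/\tau=\beta_i/(600L^2)\ge\beta_i/L^3.$$
So we obtain (H3) by taking an optimal cover of $K$ at scale $\beta_i/L^3$, closing its sets, intersecting them with $W_i$, and discarding the empty ones.

The batch sizes are fixed in advance and the batches are disjoint. The algorithm is therefore $\rho$-zCDP, by the argument in Proposition C.1. By (1), $h\ge1$, so stage $i$ uses at most $L(m_{\beta_i}+2\sqrt{m_{\beta_i}h/\rho})$ samples. There are at most $L$ stages, which gives the sample size in the theorem.

For the accuracy, take $\ell=L$. By (2), except with probability $2L^2e^{-L}\le\alpha/(4D)$, every stage has $\mathcal E\le\eta$. On this event, for each $i<I$ there is $y\in W_i$ with
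$$F(y)+\frac{2\eta}{\beta_i}\|x_{i+1}-y\|\le\min_{W_i}F+\eta.$$
Since $F(y)\ge\min_{W_i}F$, we have $\|x_{i+1}-y\|\le\beta_{i+1}$. Thus $y\in W_{i+1}$, and
$$\min_{W_{i+1}}F\le F(y)\le\min_{W_i}F+\eta.$$
By induction and the Lipschitz property,
$$F(x_I)\le\min_{W_I}F+\beta_I\le\min_KF+L\eta+\frac\alpha4\le\min_KF+\frac\alpha2,$$
where we used $L\eta=300\alpha/L\le\alpha/4$. The excess risk never exceeds $D$, so the failure event adds at most $\alpha/4$ to its expectation. ∎

*Proof of Theorem 2.* Apply Proposition C.1 once, with
$$W=K,\quad a=\alpha/L^2,\quad m=m_{\rm stat}(a),\quad\Psi=0,\quad b=D,\quad\tau=1,\quad h=H(a),\quad J=L.$$
Conditions (H1) and (H3) hold by definition, (H2) holds because $\|y-y'\|\le D$, and (2) gives $2^L\ge dD^2/a^2$. Since $F$ is 1-Lipschitz, $\mathcal E=F(\hat x)-\min_KF$. Its expectation is at most $153\alpha/L\le\alpha$. By (1), $h+1\le2h$, which gives the stated sample size. ∎

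## Appendix E. Proof of Theorem 3

**Upper bound.** The maximum of $\langle\theta,y\rangle$ over $B(x,\beta)$ is $\langle\theta,x\rangle+\beta\|\theta\|_*$, and $\sum_ir_ig_i$ has mean zero. Hence $R^{\rm on}_{K\cap B(x,\beta)}(m)\le\beta\sqrt{\kappa/m}$.

Let $a=\alpha/L^4$ and $\alpha/4\le\beta\le D$. Then $m_\beta\le\lceil\kappa\beta^2/a^2\rceil\le2\kappa\beta^2/a^2$. With $\beta'=\beta/L^3\ge a$, we obtain
$$m_\beta+\sqrt{\frac{m_\beta H(\beta')}\rho}\le\frac{2\kappa D^2}{a^2}+\sqrt{2\kappa}\,L^3\,\frac{\beta'\sqrt{H(\beta')}}{a\sqrt\rho}\le2\kappa L^3Q_\rho(a).$$
Theorem 1 now gives $n_\rho(\alpha)\le4\kappa L^5Q_\rho(a)$.

**Lower bound, privacy term.** Let $n=n_\rho(\alpha)$, and fix $\beta\ge16\alpha$ with $H(\beta)>0$. Take a maximal set $X\subset K$ whose points are at distance more than $\beta/2$ from each other. The balls of radius $\beta/2$ around its points cover $K$. So its size $N$ satisfies $\log N\ge H(\beta)$, and $N\ge2$.

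Let the data space be $X\cup\{\bot\}$, with $f(x,v)=\|x-v\|$ for $v\in X$ and $f(x,\bot)=0$. Put $\gamma=16\alpha/\beta\le1$. Let $P_v$ give mass $\gamma$ to $v$ and the remaining mass to $\bot$. Write $\mu_v$ for the law of the output under $P_v^n$, and $\mu_0$ for its law on the dataset $(\bot,\dots,\bot)$.

Under $P_v$, the excess risk of $x$ is $\gamma\|x-v\|$. Markov's inequality gives $\mu_v(B(v,\beta/4))\ge3/4$ for every $v\in X$. These balls are disjoint, so some $v$ has $\mu_0(B(v,\beta/4))\le1/N$. Fix this $v$. By the data processing inequality,
$$\mathrm{KL}(\mu_v\|\mu_0)\ge\mathrm{KL}\big(\mathrm{Ber}(\tfrac34)\,\|\,\mathrm{Ber}(\tfrac1N)\big)\ge\tfrac16\log N.$$
For the last step, the middle quantity exceeds $0.13$ when $N=2$, and it exceeds $\frac34\log N-0.57$ when $N\ge3$.

Let $C\sim\mathrm{Bin}(n,\gamma)$ be the number of samples equal to $v$. The total variation distance between $\mu_v$ and $\mu_0$ is at least $1/4$ and at most $\Pr(C>0)\le\gamma n$. So $\gamma n\ge1/4$. By convexity of the divergence and group privacy,
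$$\mathrm{KL}(\mu_v\|\mu_0)\le\rho\,\mathbb EC^2\le\rho(\gamma n+\gamma^2n^2)\le5\rho\gamma^2n^2.$$
Combining the two estimates gives
$$\frac{\beta\sqrt{H(\beta)}}{16\alpha\sqrt\rho}\le\sqrt{30}\,n.\tag{10}$$

**Lower bound, statistical term.** Choose $g$ with $\|g\|_*=1$ such that $\langle g,x\rangle$ ranges over an interval of length $D$ on $K$. Let $f(x,z)=z\langle g,x\rangle$ for $z\in\{-1,1\}$. Consider the two distributions with means $t$ and $-t$, where $t=8\alpha/D\le1/2$.

For every $x\in K$, the two excess risks add up to $tD=8\alpha$. If $\mathrm{TV}$ is the total variation distance between the two laws of the dataset, it follows that $2\alpha\ge8\alpha(1-\mathrm{TV})$. So $\mathrm{TV}\ge3/4$. By Pinsker's inequality,
$$\frac98\le nt\log\frac{1+t}{1-t}\le3nt^2,$$
and therefore
$$\frac{D^2}{(16\alpha)^2}\le\frac23\,n.\tag{11}$$
Taking the supremum over $\beta$ in (10) and adding (11) gives $Q_\rho(16\alpha)\le(\sqrt{30}+\frac23)\,n\le7n$. ∎
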